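\documentclass[aps,preprint,amsmath,amssymb]{revtex4}

\newcommand{\bc}{\mbox{\boldmath $c$}}
\newcommand{\bk}{\mbox{\boldmath $k$}}
\newcommand{\bx}{\mbox{\boldmath $x$}}
\newcommand{\bxi}{\mbox{\boldmath $\xi$}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\order}{{\cal O}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Phase coexistence in sparse networks with prescribed generalized degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy of a sparse hidden-variable ensemble, conditioned on its generalized degrees up to depth $L$, is usually expressed through the solution of a saddle-point equation. We ask when the conditioned ensemble has a single macroscopic phase. For finitely many hidden values and degrees at most $\Delta$, we prove that the phase is unique for all constraints and all kernels exactly when $L=1$, or $\Delta\leq2$, or $(L,\Delta)=(2,3)$. For every other pair there are ensembles with arbitrarily many phases, and, if the number of hidden values is part of the input, the limiting entropy is NP-hard to approximate within a fixed constant. Without hidden variables, for $L=2$ and three degree values, we give an exact arithmetic criterion for coexistence to be possible.
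\end{abstract}

\maketitle

\section{Introduction}

The entropy of a network ensemble measures how much freedom is left once some features of a network are prescribed \cite{Bianconi,Annibale}. Bianconi, Coolen and P\'erez Vicente \cite{BCP} introduced a hierarchy of such features, the generalized degrees, which count the walks of lengths $1,\ldots,L$ leaving each node. They expressed the log-likelihood of given generalized degrees in a hidden-variable ensemble through an order parameter $\gamma$ that obeys a saddle-point equation. These ensembles were later used to study spectra \cite{Rogers} and as null models \cite{RC13,RC14}. The solution of the equation has been treated as unique, and for $L=2$ it was argued that the constraints induce degree correlations shared by all members of the ensemble \cite{RC13,RC14}.

On the rigorous side, networks with a given distribution of whole neighbourhoods can be counted \cite{BC,DA}. Generalized degrees leave this distribution undetermined, so one still has to maximize over it. Erd\H{o}s and Mikl\'os \cite{EM} showed, using unbounded degrees, that it is NP-complete to decide whether a finite sequence with $L=2$ is realizable. Phase transitions are known in other network ensembles \cite{PN,RS,BBS}. It seems not to have been asked whether realizable generalized degrees determine the macroscopic structure of a typical network.

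In this paper we answer this question for finitely many hidden values and degrees at most $\Delta$. By a phase we mean a distribution of first neighbourhoods that dominates the conditioned ensemble at exponential order. The phase is always unique if $L=1$, if $\Delta\leq2$, or if $(L,\Delta)=(2,3)$. For every other pair $(L,\Delta)$ there are strictly positive kernels with arbitrarily many phases. For these pairs it is also NP-hard to approximate the limiting entropy within a fixed constant, when the input is a realizable constraint and a non-negative kernel on any finite number of hidden values.

Coexistence also occurs without hidden variables. For $L=2$ and degrees in $\{d_1<d_2<d_3\}$, it occurs for some constraint if and only if
\begin{equation}
3\leq r\leq d_1,\qquad r=\frac{d_3-d_1}{\gcd(d_2-d_1,d_3-d_2)}.
\label{eq:criterion}
\end{equation}
For degrees $3,4,6$ we find coexisting phases with the same generalized degrees at every depth. With larger degrees we give an example in which a solution of the saddle-point equation yields the wrong entropy.

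Section II contains the definitions. In section III we derive a variational formula and prove the classification, in section IV we treat the Erd\H{o}s-R\'enyi ensemble, and in section V we draw conclusions.

\section{Setting of the problem and definitions}

\subsection{Ensembles and constraints}

Each of $N$ nodes carries a hidden variable $x_i$ from a finite set. A simple undirected network $\bc$ has probability $W(\bc|\bx)$, under which links are present independently with probabilities $\kappa(x_i,x_j)/N$. The kernel $\kappa=cQ\geq0$ is symmetric, and $c$ is its average over two independently chosen nodes. The Erd\H{o}s-R\'enyi ensemble has a single hidden value. Following \cite{BCP}, the generalized degrees $\bk_i=(k_i^1,\ldots,k_i^L)$ and the entropy are
\begin{equation}
k_i^0=1,\qquad k_i^{\ell+1}(\bc)=\sum_jc_{ij}k_j^\ell(\bc),\qquad
\Omega_L=\frac1N\log\sum_{\bc}W(\bc|\bx)\prod_i\delta_{\bk_i,\bk_i(\bc)}.
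\end{equation}
We prescribe for each node a {\em type} $t=(x,\bk)$ with $1\leq k^1\leq\Delta$. There are finitely many types, with frequencies $P_t>0$. The {\em label} of a type is $\bxi(t)=(1,k^1,\ldots,k^{L-1})$. By induction on $\ell$, a network has the prescribed generalized degrees if and only if
\begin{equation}
\sum_jc_{ij}\bxi(t_j)=\bk(t_i)\qquad\mbox{for all }i.
\label{eq:local}
\end{equation}

\subsection{Profiles and phases}

We group the types into classes $a,b,\ldots$, within each of which $x$ and $\bxi$ are constant. Unless stated otherwise, each type is its own class. A {\em star} of a type $t\in a$ is a vector of non-negative integers $n=(n_b)$ with $\sum_bn_b\bxi(b)=\bk(t)$, and with $n_b=0$ whenever $\kappa_{ab}=0$. It lists how many neighbours a node has in each class. A {\em profile} is a family of star frequencies $y_{tn}\geq0$ such that
\begin{equation}
\sum_ny_{tn}=P_t,\qquad E_{ab}\equiv\sum_{t\in a}\sum_ny_{tn}n_b=E_{ba}.
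\end{equation}
The profiles form a polytope, and we call $P$ {\em admissible} for $\kappa$ if it is not empty. With $n!=\prod_bn_b!$ and $0\log0=0$ we define
\begin{equation}
F(y)=-\sum_{t,n}y_{tn}\log\frac{y_{tn}\,n!}{P_t}+\frac12\sum_{a,b}E_{ab}\big[\log(\kappa_{ab}E_{ab})-1\big]-\frac c2 .
\label{eq:F}
\end{equation}
A {\em phase} is a global maximizer of $F$, and {\em coexistence} means that there is more than one. These definitions also apply to irrational $P$.

\section{The number of phases of a constrained ensemble}

\subsection{Derivation of the variational formula}

We first justify the definition of a phase. The counting is of a known kind \cite{BC,DA,RC14}, but we need it for constraints that hold exactly.

Take a profile for which all $Ny_{tn}$ are integers and all $NE_{aa}$ are even. The stars can be assigned to the nodes in $\prod_t[(NP_t)!/\prod_n(Ny_{tn})!]$ ways. Give each node $n_b$ distinguishable half-links addressed to class $b$. Those going from $a$ to $b$ can be paired with those going from $b$ to $a$ in $\prod_{a<b}(NE_{ab})!\prod_a(NE_{aa}-1)!!$ ways. Each simple network arises from $\prod_{t,n}(n!)^{Ny_{tn}}$ pairings, and has probability $e^{-cN/2+\order(1)}\prod_{a,b}(\kappa_{ab}/N)^{NE_{ab}/2}$. By Stirling's formula, uniformly in $y$,
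\begin{equation}
{\rm Prob}[\mbox{(\ref{eq:local}) holds with profile }y]={\cal S}\,e^{NF(y)+\order(\log N)},
\label{eq:count}
\end{equation}
where ${\cal S}\leq1$ is the fraction of pairings without loops or repeated links.

If the non-zero $E_{ab}$ stay bounded away from zero, then ${\cal S}\geq N^{-\order(1)}$. Indeed, the expected number of loops and repeated links is bounded, so half of the pairings have at most a constant number of them. Each can be removed by exchanging its ends with those of a distant link, not a loop, between the same two classes. A given simple pairing is reached in this way from at most $N^{\order(1)}$ pairings.

Now let $P$ be rational. Choose $N_0$ so that $N_0y$ has even integer entries at each vertex $y$ of the polytope. For $N=jN_0$, formula (\ref{eq:count}) applies to all convex combinations of vertices with coefficients in $j^{-1}\mathbb Z$. These approximate any profile without changing its support. Since only $N^{\order(1)}$ profiles occur, we obtain the following.

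\begin{proposition}
Let $P$ be rational and admissible. As $N\to\infty$ through multiples of $N_0$, $\Omega_L\to\max F$, and the profile of the conditioned network obeys a large deviation principle with speed $N$ and rate $\max F-F$.
\end{proposition}

All limits of $\Omega_L$ below are understood in this sense. To connect with \cite{BCP}, consider non-negative solutions, with all $Z_t>0$, of
\begin{equation}
g_{ab}=\kappa_{ab}\sum_{t\in b}P_t\frac{\partial\log Z_t}{\partial g_{ba}},
\qquad\mbox{where}\quad Z_t=\sum_n\prod_b\frac{g_{ab}^{n_b}}{n_b!}\quad\mbox{for }t\in a.
\label{eq:saddle}
\end{equation}
Putting $c\gamma(\bk,\bxi,x)=\sum_{b:\bxi(b)=\bxi}g_{ab}$, with $a$ the class of $(x,\bk)$, gives their equation for $\gamma$. A solution defines a profile $y_{tn}=P_t\prod_bg_{ab}^{n_b}/(n!Z_t)$ with $\kappa_{ab}E_{ab}=g_{ab}g_{ba}$. At this profile $F=\sum_tP_t\log Z_t-\frac12(c+\overline k)$, where $\overline k$ is the mean degree. This is their entropy formula, which is therefore correct precisely for the solutions that define phases.

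\subsection{Reduction to the link densities}

The {\em pattern} $\bar n$ of a star lists the number of neighbours with each label. Let $z_{t\bar n}$ be the pattern frequencies of a profile, and put
\begin{equation}
M_{t\bxi}=\sum_{s:\bxi(s)=\bxi}E_{ts},\qquad
C_t(E)=-\sum_sE_{ts}\log\frac{E_{ts}}{M_{t\bxi(s)}}.
\end{equation}
Given the pattern, compare the law of the star with the multinomial law in which each neighbour with label $\bxi$ independently has type $s$ with probability $E_{ts}/M_{t\bxi}$. Non-negativity of the Kullback-Leibler distance gives
\begin{equation}
-\sum_ny_{tn}\log\frac{y_{tn}n!}{P_t}\leq-\sum_{\bar n}z_{t\bar n}\log\frac{z_{t\bar n}\bar n!}{P_t}+C_t(E).
\label{eq:multi}
\end{equation}
Equality holds only for the multinomial law, which reproduces $E$. Let $S_t(M_t)$ be the maximum of the first term on the right at given $M_t$. By strict concavity it is attained at a single $z$. Hence the phases correspond one to one to the link matrices $E$ that maximize
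\begin{equation}
\sum_t\Big[\Gamma_t(M_t)+\frac12C_t(E)\Big]+\frac12\sum_{t,s}E_{ts}\log\kappa_{ts},\qquad
\Gamma_t=S_t+\frac12\sum_{\bxi}M_{t\bxi}\log M_{t\bxi}.
\label{eq:reduced}
\end{equation}
By the log-sum inequality $C_t$ is concave. It is affine between $E$ and $E'$ only if, for each $\bxi$, the vectors $(E_{ts})$ and $(E'_{ts})$ restricted to $\bxi(s)=\bxi$ are proportional. Suppose that all $\Gamma_t$ are concave. Then every term of (\ref{eq:reduced}) is affine between two phases $E$ and $E'$, and so
\begin{equation}
M_{t\bxi(s)}=M'_{t\bxi(s)}\quad\Longrightarrow\quad E_{ts}=E'_{ts}.
\label{eq:implies}
\end{equation}

In the Erd\H{o}s-R\'enyi ensemble we may also take the labels as classes, and the profiles are then the families $z$. At fixed $z$, the bound on $F$ given by (\ref{eq:multi}) depends on $E$ only through $-\frac12\sum_{t,s}E_{ts}\log E_{ts}$. The block $t\in a$, $s\in b$ has row sums $M_{tb}$ and column sums $M_{sa}$, so the unique maximum is at $E_{ts}=M_{tb}M_{sa}/E_{ab}$ (read as zero if $E_{ab}=0$). Substitution gives (\ref{eq:F}) for the larger classes. Thus the phases for the two choices of classes correspond one to one.

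\subsection{Cases with a single phase}
\label{sec:unique}

Concavity of $\Gamma_t$ is a bound on the fluctuations of a single star. Conditions of this kind appear in work on the Bethe permanent \cite{Vontobel} and on fractionally log-concave polynomials \cite{AASV}. We verify it directly in three cases.

{\em The case $L=1$.} There is one label, so $M_t$ is fixed, and (\ref{eq:implies}) gives uniqueness.

{\em The case $\Delta\leq2$.} A type of degree one has a single pattern. The patterns of a type of degree two are pairs of labels with a fixed sum, so no label belongs to two of them. Up to affine terms, $S_t=-\sum z\log z$ and $\frac12\sum M\log M=\sum z\log z$. Hence $\Gamma_t$ is affine.

Given two phases, let ${\cal U}$ be the set of types $t$ with $E_{ts}\neq E'_{ts}$ for some $s$. For such $t$ and $s$, (\ref{eq:implies}) gives $M_{t\bxi(s)}\neq M'_{t\bxi(s)}$. So $t$ has several patterns, and the frequency of the one containing $\bxi(s)$ differs between the phases. It follows that $E_{ts'}\neq E'_{ts'}$ for some $s'$ with $\bk(t)=\bxi(s)+\bxi(s')$. By symmetry of $E$ and $E'$, both $s$ and $s'$ lie in ${\cal U}$. Induction on $\ell$ gives $k^\ell=2^\ell$ throughout ${\cal U}$. But every type has $k^\ell\leq2^\ell$, again by induction, so a type with $k^\ell=2^\ell$ for all $\ell$ has only one pattern. Therefore ${\cal U}$ is empty.

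{\em The case $L=2$, with degrees in an arithmetic progression $d_1<d_2<d_3$.} Labels can now be identified with degrees. If $t$ has several patterns, they are
\begin{equation}
\bar n=(\alpha+j,\ \beta-2j,\ \alpha'+j),\qquad 0\leq j\leq J=\lfloor\beta/2\rfloor,\qquad\alpha\alpha'=0 .
\end{equation}
Thus $M_t$ is determined by the mean $\mu=\bra j\ket$. For $0<\mu<J$ the maximizer in $S_t$ is $z_j\propto\theta^j/\bar n!$ for some $\theta>0$, and $d^2S_t/d\mu^2=-P_t/V$, where $V$ is the variance of $j$. This law satisfies
\begin{equation}
(j+1)z_{j+1}=(J-j)f_jz_j,\qquad f_j=2\theta\,\frac{2J-2j-(-1)^\beta}{\alpha+\alpha'+j+1},\qquad 0\leq j<J,
\end{equation}
so that $\bra(J-j)f_j\ket=\mu$ and $\bra(J-j)jf_j\ket=\bra j(j-1)\ket$. Since $f_j$ is strictly decreasing, Chebyshev's sum inequality with weights $(J-j)z_j$ gives
\begin{equation}
\bra j(j-1)\ket(J-\mu)\leq\mu\bra j(J-j)\ket,\qquad\mbox{i.e.}\qquad V\leq\mu(J-\mu)/J,
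\end{equation}
strictly if $J\geq2$. Consequently
\begin{equation}
\frac1{P_t}\frac{d^2\Gamma_t}{d\mu^2}=-\frac1V+\frac12\Big[\frac1{\alpha+\mu}+\frac4{\beta-2\mu}+\frac1{\alpha'+\mu}\Big]
\leq-\frac1V+\frac1\mu+\frac1{J-\mu}\leq0 .
\end{equation}
Equality throughout requires $\alpha=\alpha'=0$ and $\beta=2$, that is, degree two. So all $\Gamma_t$ are concave, and strictly so for types of degree $d_3\geq3$. Two phases therefore have the same $M_t$ for these types, and by (\ref{eq:implies}) the same rows of $E$. By symmetry of $E$, every type then has the same $M_{t,d_3}$ in both phases. This fixes $M_t$, and (\ref{eq:implies}) gives $E=E'$.

The progression $1,2,3$ covers $(L,\Delta)=(2,3)$, and we have proved:

\begin{theorem}
\label{th:unique}
Suppose that $L=1$, or $\Delta\leq2$, or $(L,\Delta)=(2,3)$. For every kernel on a finite set of hidden values and every admissible $P$, the function (\ref{eq:reduced}) is concave and there is exactly one phase. The same holds for $L=2$ when the degrees lie in a three-term arithmetic progression.
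\end{theorem}

\subsection{Construction of ensembles with many phases}

All remaining pairs are covered by two cases: (I) $L=2$, $\Delta=4$, and (II) $L\geq3$, $\Delta=3$. In each we describe a {\em core} network, whose nodes have roles $\rho$ in proportions $b_\rho$. For each role we also give a graph $H_\rho$ with a marked vertex that has the same generalized degrees but different neighbours. Such pairs of vertices are studied in \cite{FKVZ}.

In case I there is one role $u$, with $b_u=1$, and the core is a cubic graph. The graph $H_u$ is the tree whose marked vertex has three neighbours, of degrees $1,4,4$, all further vertices being leaves. Both core nodes and the marked vertex have $\bk=(3,9)$.

In case II there are two roles, with $b_u=1$ and $b_w=3$. In the core each $u$ is adjacent to three $w$, and each $w$ to one $u$ and one $w$. The graph $H_u$ is a triangle with a leaf attached to two of its corners, one of which is marked. The graph $H_w$ consists of two pentagons joined by a bridge, and we mark a vertex of degree two adjacent to an end of the bridge. Core nodes and marked vertices have $(k^1,k^2)=(3,6)$ for $u$ and $(2,5)$ for $w$.

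To compare greater depths, put $\varrho_i=k_i^2-k_i^1-3$, so that $(\bc^\ell\varrho)_i=k_i^{\ell+2}-k_i^{\ell+1}-3k_i^\ell$. On the core $\varrho=0$. On $H_u$ it equals $-1,1,0$ at vertices of degree $1,2,3$, whence $\bc\varrho=0$. On $H_w$ it equals $1,0,-1$ at distance $0,1,2$ from the bridge, whence $\bc\varrho=\varrho$. In each case $\bc^\ell\varrho$ vanishes at the vertex in question for all $\ell$. So the generalized degrees agree at every depth.

Let $G$ be a graph with $R$ vertices and degrees at most three, and let $0\leq\eta<1/3$ be rational. For each vertex $i$ of $G$ and each role $\rho$ we create
\begin{itemize}
\item for each sign $\sigma=\pm$, $9b_\rho m$ {\em free} nodes, with hidden variable $(i,\rho,\sigma)$ and the generalized degrees of the marked vertex of $H_\rho$;
\item for each unmarked vertex $h$ of $H_\rho$, $17b_\rho m$ nodes, with hidden variable $(i,\rho,h)$ and the generalized degrees of $h$.
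\end{itemize}
Thus $N=BRm$, with $B=171$ in case I and $B=599$ in case II, and we let $m\to\infty$. Write $*=u$ in case I and $*=w$ in case II. The kernel vanishes except as follows:
\begin{itemize}
\item[(a)] $\kappa=1$ between $(i,\rho,h)$ and $(i,\rho,h')$ for each edge $hh'$ of $H_\rho$, where either sign may stand for the marked vertex;
\item[(b)] $\kappa=1$ within $(i,*,\sigma)$, and in case II between $(i,u,\sigma)$ and $(i,w,\sigma)$;
\item[(c)] $\kappa=\eta$ between $(i,*,\sigma)$ and $(j,*,-\sigma)$ for each edge $ij$ of $G$.
\end{itemize}

With these allowed neighbours, a free node has exactly two patterns. In case I they are $9=3+3+3=1+4+4$. In case II, the neighbours' pairs $(k^1,k^2)$ must add up to the node's pair $(k^2,k^3)$, and the only possibilities are
\begin{eqnarray}
u:&&(6,15)=(2,5)+(2,5)+(2,5)=(1,3)+(2,6)+(3,6),\nonumber\\
w:&&(5,11)=(3,6)+(2,5)=(3,7)+(2,4).
\end{eqnarray}
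So a free node either belongs to a core, or has only links of kind (a).

Let $h$ be the leaf next to the marked vertex in $H_u$, or its neighbour of degree two in $H_w$. Each node $(i,\rho,h)$ has exactly one free neighbour; for $H_w$ this follows from $k^3=9=5+4$. Each free node outside the core has exactly one neighbour $(i,\rho,h)$. Hence exactly $b_\rho m$ free nodes of each $(i,\rho)$ lie in the core. Links of kind (a) do not see the signs, so the number of ways to place them does not depend on which nodes these are. This number is positive, since one can use copies of $H_\rho$. In particular $P$ is admissible.

Let $m_{i\sigma}$ be the number of core nodes $(i,u,\sigma)$, and write $m_{i+}=\phi_im$, $m_{i-}=(1-\phi_i)m$. In case II there are $3m_{i\sigma}$ core nodes $(i,w,\sigma)$, which can be attached to the $u$-nodes in $(3m_{i\sigma})!/6^{m_{i\sigma}}$ ways. In both cases it remains to pair up $d_{i\sigma}=3m_{i\sigma}$ half-links of each kind $(i,\sigma)$. Giving a network the weight $\prod_{\rm links}\kappa$, the total weight at fixed $\phi$ is
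\begin{equation}
{\cal Z}_\eta(\phi)=K\,{\cal S}\,X\prod_{i,\sigma}\frac1{m_{i\sigma}!\prod_\rho[b_\rho(9m-m_{i\sigma})]!}.
\label{eq:weight}
\end{equation}
Here $K$ is independent of $\phi$ and $\eta$, and ${\cal S}$ is the weighted fraction of simple pairings (${\cal S}=1$ in case II). The weighted number of pairings $X$ is the coefficient of $\prod_{i,\sigma}q_{i\sigma}^{d_{i\sigma}}/d_{i\sigma}!$ in
\begin{equation}
\exp\Big[\frac12\sum_{i,\sigma}q_{i\sigma}^2+\eta\sum_{ij\in G}(q_{i+}q_{j-}+q_{i-}q_{j+})\Big].
\label{eq:gf}
\end{equation}
Let ${\cal Z}^*$ be the weight for $\eta=0$ and all $\phi_i=1$, where $X=[(3m-1)!!]^R$ and ${\cal S}\geq m^{-\order(1)}$. All coefficients of (\ref{eq:gf}) are non-negative, so we can bound $X$ by evaluating it at $q_{i\sigma}=\sqrt{d_{i\sigma}}$. Stirling's formula gives, uniformly in $\phi$,
\begin{equation}
\frac1m\log\frac{{\cal Z}_\eta(\phi)}{{\cal Z}^*}\leq\sum_i\psi(\phi_i)+3\eta\sum_{ij\in G}\Big[\sqrt{\phi_i(1-\phi_j)}+\sqrt{\phi_j(1-\phi_i)}\Big]+o(1),
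\label{eq:upper}
\end{equation}
where, with $b=\sum_\rho b_\rho\leq4$ and a constant such that $\psi(0)=\psi(1)=0$,
\begin{eqnarray}
\psi(\phi)&=&\frac12\big[\phi\log\phi+(1-\phi)\log(1-\phi)\big]\nonumber\\
&&-\,b\big[(9-\phi)\log(9-\phi)+(8+\phi)\log(8+\phi)\big]+{\rm const}.
\end{eqnarray}
Since $\psi''\geq2-b/4\geq1$, we have $\psi(\phi)\leq-\frac12\phi(1-\phi)$.

Take $\eta=0$. By (\ref{eq:upper}) and Proposition 1, every phase has all $\phi_i\in\{0,1\}$. Hence the difference $D_i$ between the link densities within $(i,*,+)$ and within $(i,*,-)$ is non-zero for each $i$.

Now replace all zeros of $\kappa$ by $\zeta>0$. The enlarged polytope does not depend on $\zeta$. On it $F=F_{\zeta=1}+\chi(y)\log\zeta+{\rm const}$, where $\chi\geq0$ is the density of the links that were forbidden. A limit point of phases as $\zeta\to0$ must have $\chi=0$ and must maximize $F_{\zeta=1}$ on that face, so it is a phase of the original problem. By compactness, for small $\zeta$ every phase still has all $D_i\neq0$. Exchanging the signs at a vertex $i$ preserves $F$ and reverses $D_i$ alone. We conclude:

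\begin{theorem}
\label{th:many}
Suppose that $L=2$ and $\Delta\geq4$, or that $L\geq3$ and $\Delta\geq3$. For each $R\geq1$ there are a strictly positive kernel on $\order(R)$ hidden values and a rational admissible $P$ with at least $2^R$ phases.
\end{theorem}

In these ensembles the two signs of $D_1$ are equally likely, and values near zero have exponentially small probability. By the usual bottleneck argument \cite{BBS}, a Markov chain that has the conditioned ensemble as its stationary law and changes $o(N)$ links per step needs a time exponential in $N$ to mix.

\subsection{Complexity of evaluating the entropy}

For $\eta>0$ the entropy measures the size ${\rm cut}(G)$ of a maximum cut of $G$. The idea of encoding cuts in weakly coupled two-phase systems is taken from Sly's work on the hard-core model \cite{Sly}. Let $\Psi(\eta)=\lim m^{-1}\log[\sum_\phi{\cal Z}_\eta(\phi)/{\cal Z}^*]$, so that $\Psi(0)=0$. Since the number of links is fixed,
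\begin{equation}
\Psi(\eta)=BR\Big[\lim\Omega_L(\eta)-\lim\Omega_L(0)+\frac12\big(c(\eta)-c(0)\big)\Big].
\label{eq:Psi}
\end{equation}

For an upper bound, round each $\phi_i$ to $0$ or $1$, with error $\epsilon_i\leq\frac12$. This defines a cut. The bracket in (\ref{eq:upper}) is at most $1$ on cut edges, by Cauchy-Schwarz, and at most $\sqrt{\epsilon_i}+\sqrt{\epsilon_j}$ on the others. Since $\psi(\phi_i)\leq-\epsilon_i/4$ and $9\eta\sqrt{\epsilon}-\epsilon/4\leq81\eta^2$,
\begin{equation}
\Psi(\eta)\leq3\eta\,{\rm cut}(G)+81\eta^2R .
\end{equation}
For a lower bound, let $\phi\in\{0,1\}^R$ be a maximum cut, with $e_i\leq3$ cut edges at $i$. Put $d=3m$, and keep the pairings with exactly $\eta d$ links along each cut edge, taking $m$ suitably divisible. They contribute
\begin{equation}
\Big[\frac{\eta^{\eta d}}{(\eta d)!}\Big]^{{\rm cut}(G)}\prod_i\frac{d!}{2^{l_i}l_i!},\qquad l_i=\frac d2(1-e_i\eta),
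\end{equation}
to $X$. A fraction $m^{-\order(1)}$ of them is simple, by the argument after (\ref{eq:count}). Dividing by $[(d-1)!!]^R$ and using $-\log(1-x)\geq x$, we find
\begin{equation}
\Psi(\eta)\geq-\frac32\sum_i(1-e_i\eta)\log(1-e_i\eta)\geq3\eta\,{\rm cut}(G)-\frac{27}2\eta^2R .
\end{equation}

Maximum cut is APX-complete on cubic graphs \cite{AK}. Since ${\rm cut}(G)\geq3R/4$ for these graphs, there is a rational $\delta\in(0,1)$ for which approximating ${\rm cut}(G)$ within $\delta R$ is NP-hard. If both limits in (\ref{eq:Psi}) are known within $\varepsilon$, our bounds give ${\rm cut}(G)$ within $[27\eta+2B\varepsilon/(3\eta)]R$. This is at most $\delta R$ for $\eta=\delta/54$ and $\varepsilon=\eta\delta/800$. The ensembles and the values of $c$ are computed from $G$ in polynomial time, which proves:

\begin{theorem}
\label{th:hard}
There is an absolute constant $\varepsilon>0$ with the following property. Fix $(L,\Delta)$ as in Theorem \ref{th:many}. Given a rational kernel $\kappa\geq0$ on an arbitrary finite set of hidden values, and a rational admissible $P$, it is NP-hard to compute $\lim\Omega_L$ within an additive error $\varepsilon$.
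\end{theorem}

\section{Applications to the Erd\H{o}s-R\'enyi ensemble}

We now take $L=2$ and a single hidden value, so that the conditioned ensemble is uniform on the networks with given $(k_i^1,k_i^2)$. We use the degrees as classes. In the first two subsections the weights $P_t$ are left unnormalized, which changes $F$ only by a positive factor and an additive constant.

\subsection{Networks with three degree values}

Let the degrees lie in $\{d_1<d_2<d_3\}$, indexed by $1,2,3$, and put
\begin{equation}
v=\frac{(d_3-d_2,\ d_1-d_3,\ d_2-d_1)}{\gcd(d_2-d_1,d_3-d_2)}=(v_1,-r,v_3),\qquad v_1+v_3=r .
\end{equation}
Two stars of one type differ by an integer multiple of $v$. The difference of two link matrices is symmetric, with rows proportional to $v$, and so it is a multiple of $vv^T$.

If $r=2$, Theorem \ref{th:unique} gives uniqueness. If $r>d_1$, each type of degree $d_1$ has a single star. The first row of $E$ is then fixed, hence so is $E$, and $F$ is strictly concave. Again the phase is unique.

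Suppose now that $3\leq r\leq d_1$. For $i=1,2,3$ take the type of degree $d_i$ whose two stars are $n^i=(d_i-r,r,0)$ and $n^i+v$. Give weight zero to $n^2$ and weight one to the other five stars. We make $E$ symmetric by adding types that have a single star. To raise $E_{ij}$ with $j\neq2$, we add nodes of degree $d_i$ whose neighbours all have degree $d_j$. To raise $E_{i2}$ with $i\neq2$, we add nodes of degree $d_i$ with one neighbour of degree $d_2$ and the rest of degree $d_i$. Neither step affects $E_{22}=0$ or any other off-diagonal entry. By the same steps we then add $\beta$ to $E_{12}$ and $E_{21}$, and $\alpha+(d_1-1)\beta$ to $E_{11}$, where $\alpha,\beta\geq0$ are parameters.

The profiles of the resulting $P$ form a segment $0\leq\tau\leq1/r$. The star $n^i+v$ has weight $1+\tau v_i$, the star $n^2$ has weight $r\tau$, and $E=E^0+\tau vv^T$. Thus $E_{22}=r^2\tau$, while all other entries of $E$ are at least one. Differentiating (\ref{eq:F}),
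\begin{equation}
F'(\tau)=r\Big(\frac r2-1\Big)\log\tau+r\log(1-r\tau)+\frac{v_1^2}2\log E_{11}-rv_1\log E_{12}+\order(1),
\end{equation}
uniformly in $\tau$, $\alpha$ and $\beta$. For $\beta=0$ and large $\alpha$ we get $F(1/r)>F(0)$. For $\alpha=0$ and large $\beta$ we get $F'<0$ everywhere, because $v_1/2<r$.

Join these two parameter values by a segment. Since $r\geq3$, there is $\tau_1>0$ such that $F'<0$ on $(0,\tau_1)$ along the whole segment. The parameters for which $\tau=0$ is a phase form a closed set, and so do those with a phase in $[\tau_1,1/r]$. These sets are non-empty and cover the segment, so they intersect. This proves:

\begin{theorem}
\label{th:three}
In the Erd\H{o}s-R\'enyi ensemble with $L=2$ and degrees in $\{d_1<d_2<d_3\}$, coexistence occurs for some admissible $P$, not necessarily rational, if and only if (\ref{eq:criterion}) holds.
\end{theorem}

For example, coexistence is impossible with degrees $3,4,5$ and possible with degrees $3,4,6$.

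\subsection{Harmonic networks}

Take degrees $3,4,6$ with weights $4,\nu,1$, and require that the neighbours of every node have average degree four. Networks with $k_i^2$ proportional to $k_i^1$ are called harmonic \cite{Rowlinson}. Here $k_i^\ell=4^{\ell-1}k_i^1$ for all $\ell\geq1$, so every depth $L\geq2$ defines the same ensemble.

Listed by the degrees of the neighbours, the stars are $336$ and $444$ for degree three, $4444$ and $3346$ for degree four, and $333366$, $334446$ and $444444$ for degree six. The possible link matrices are
\begin{equation}
E=\begin{pmatrix}8-4\tau&6\tau&4-2\tau\\ 6\tau&4\nu-9\tau&3\tau\\ 4-2\tau&3\tau&2-\tau\end{pmatrix},
\qquad 0\leq\tau\leq\min(2,\nu/3).
\end{equation}
At $\tau=0$ the nodes of degree four are separated from the others. The stars $444$ and $3346$ have weights $2\tau$ and $3\tau$. At given $\tau$, the optimal weights of the three stars of degree six are proportional to $1,4\theta,\theta^2/15$, where $\tau/(2-\tau)=\theta(4+2\theta/15)/(2+4\theta)$. They contribute $-\log\theta=\log[(2-\tau)/\tau]+\order(1)$ to $F'$. Altogether, uniformly in $\nu$ and $\tau$,
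\begin{eqnarray}
F'(\tau)&=&3\log\tau-\frac32\log(2-\tau)+3\log(\nu-3\tau)-\frac92\log(4\nu-9\tau)+\order(1)\nonumber\\
&\leq&\frac32\log\frac{\tau^2}{\nu(2-\tau)}+\order(1),
\label{eq:harmonic}
\end{eqnarray}
where we used $4\nu-9\tau\geq\nu$. For small $\nu$ this is negative, since $\tau\leq\nu/3$. For large $\nu$, integration gives $F(\tau)-F(0)\leq\tau[\order(1)-\frac32\log\nu]<0$ when $\tau>0$. At $\nu=6$, however,
\begin{equation}
e^{F(2)-F(0)}=\frac{12^{12}\,6^9}{6^4\,2^6\,720}\cdot\frac{2^4\,24^6\,48}{2^{21}\,24^{12}}=\frac{3^{10}}{5\cdot2^{12}}>1 .
\end{equation}
By (\ref{eq:harmonic}), $F'<0$ near $\tau=0$, uniformly on compact intervals of $\nu>0$. The connectedness argument used for Theorem \ref{th:three} therefore applies on both sides of $\nu=6$.

\begin{theorem}
For the harmonic networks above, the separated state $\tau=0$ is the only phase when $\nu$ is small enough or large enough, and it is not a phase at $\nu=6$. There are values $0<\nu_-<6<\nu_+$ at which it coexists with a phase having $\tau>0$. These phases have the same generalized degrees at every depth.
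\end{theorem}

\subsection{Minimum-entropy couplings}

Our last example can be solved completely. As in \cite{EM}, we use leaves to give nodes large degrees. Let $p$ and $p'$ be probability vectors with $R\geq2$ positive entries, and put $h=\lceil\log_2R\rceil$ and $U=3^{h+3}$. Let $\alpha_i-3^h$ be the number whose ternary digits are the binary digits of $i-1$. Then $3^h\leq\alpha_i<\frac32\,3^h$, and $\alpha_i+\alpha_j=2\alpha_l$ only if $i=j=l$ \cite{ET}. Define the multisets
\begin{equation}
T_i=\{5U+\alpha_i,\,5U+\alpha_i,\,5U-2\alpha_i\},\qquad T'_j=\{6U+\alpha_j,\,6U+\alpha_j,\,6U-2\alpha_j\}.
\end{equation}
Each of these numbers is within $U/9$ of $5U$ or $6U$. A multiset of them with sum $15U$ must therefore consist of three numbers near $5U$ whose offsets cancel, so it is one of the $T_i$. In the same way only the $T'_j$ have sum $18U$.

For $e\in T_i$, of multiplicity $\mu_e$, we create the type $(e+1,\,e+1+18U)$ with frequency $\lambda\mu_ep_i$. For $e\in T'_j$ we create the type $(e+1,\,e+1+15U)$ with frequency $\lambda\mu_ep'_j$. For each such node we add $e-2$ leaves of type $(1,e+1)$. Normalization gives $\lambda=1/(33U-6)$.

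The difference $k^2-k^1$ is the sum of degree minus one over the neighbours. So a node $e\in T_i$ has as neighbours one triple $T'_j$ and $e-2$ leaves, and conversely. Let $y_{ej}$ be the frequency of this star. Symmetry of $E$ requires $\mu_{e'}y_{ej}=\mu_ey_{e'i}$ for all $e\in T_i$ and $e'\in T'_j$. Hence the profiles are given by
\begin{equation}
y_{ej}=\lambda\mu_e\pi_{ij},\qquad y_{e'i}=\lambda\mu_{e'}\pi_{ij},\qquad E_{ee'}=\lambda\mu_e\mu_{e'}\pi_{ij},
\end{equation}
where $\pi$ is any coupling of $p$ and $p'$. Let $H(\pi)$ be its Shannon entropy. In (\ref{eq:F}) the stars contribute $6\lambda H(\pi)$ and the links $-9\lambda H(\pi)$, apart from terms that depend only on the marginals.

Now let $p$ and $p'$ be uniform, and let $\pi$ have all its non-zero entries equal. Then $g_{ab}=\sqrt{cE_{ab}}$ solves (\ref{eq:saddle}). Indeed, the weights that $g$ gives to the stars of a node are proportional to $\pi_{ij}^{3/2}$, and hence to $\pi_{ij}$, which verifies the equation where $E_{ab}>0$. Where $E_{ab}=0$, any monomial containing $g_{ba}$ has three vanishing factors, so both sides are zero. We have shown:

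\begin{theorem}
For the constraint just defined, $F={\rm const}-3\lambda H(\pi)$, so the phases are the couplings of $p$ and $p'$ of minimum entropy. For uniform marginals there are exactly $R!$ phases, and each comes from a solution of the saddle-point equation. The product coupling also comes from a solution. It minimizes $F$, and underestimates $\lim\Omega_2$ by $3\lambda\log R$.
\end{theorem}

Thus a maximum-entropy network ensemble selects couplings of minimum entropy. Finding such couplings is known to be NP-hard \cite{KSS}.

\section{Conclusions}

We have determined the depths and maximum degrees for which generalized degrees always single out one phase of an ensemble with finitely many hidden values. The mechanism of coexistence is the same in all our examples. A node may have to change three or more neighbours at once in order to keep its generalized degrees, and the convex link term of the entropy can then outweigh the concave node term.

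This matters when $\Omega_L$ is used as a likelihood to fit an ensemble to a network. Outside the cases of Theorem \ref{th:unique}, finding a solution of the saddle-point equation need not be enough, and unless P${}={}$NP no efficient method approximates the limiting entropy arbitrarily well for all kernels. Our results show that coexistence can occur, but do not say how often it does for empirical data. The classification without hidden variables also remains incomplete. For $L=2$, Theorems \ref{th:unique} and \ref{th:three} show that the least maximum degree allowing coexistence is $4$, $5$ or $6$.

\begin{thebibliography}{99}
\bibitem{Bianconi} G. Bianconi, Europhys. Lett. {\bf 81}, 28005 (2008).
\bibitem{Annibale} A. Annibale, A. C. C. Coolen, L. P. Fernandes, F. Fraternali and J. Kleinjung, J. Phys. A {\bf 42}, 485001 (2009).
\bibitem{BCP} G. Bianconi, A. C. C. Coolen and C. J. P\'erez Vicente, Phys. Rev. E {\bf 78}, 016114 (2008), arXiv:0803.1247.
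\bibitem{Rogers} T. Rogers, C. P\'erez Vicente, K. Takeda and I. P\'erez Castillo, J. Phys. A {\bf 43}, 195002 (2010).
\bibitem{RC13} E. S. Roberts and A. C. C. Coolen, {\em Entropy of random graph ensembles constrained with generalised degrees}, arXiv:1309.3645.
\bibitem{RC14} E. S. Roberts and A. C. C. Coolen, {\em Entropies of tailored random graph ensembles: bipartite graphs, generalised degrees, and node neighbourhoods}, arXiv:1404.5786.
\bibitem{BC} C. Bordenave and P. Caputo, Probab. Theory Relat. Fields {\bf 163}, 149 (2015), arXiv:1308.5725.
\bibitem{DA} P. Delgosha and V. Anantharam, {\em A notion of entropy for stochastic processes on marked rooted graphs}, arXiv:1908.00964.
\bibitem{EM} P. L. Erd\H{o}s and I. Mikl\'os, {\em Not all simple looking degree sequence problems are easy}, arXiv:1606.00730.
\bibitem{PN} J. Park and M. E. J. Newman, Phys. Rev. E {\bf 70}, 066146 (2004).
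\bibitem{RS} C. Radin and L. Sadun, J. Phys. A {\bf 46}, 305002 (2013).
\bibitem{BBS} S. Bhamidi, G. Bresler and A. Sly, Ann. Appl. Probab. {\bf 21}, 2146 (2011), arXiv:0812.2265.
\bibitem{Vontobel} P. O. Vontobel, IEEE Trans. Inf. Theory {\bf 59}, 1866 (2013).
\bibitem{AASV} Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong, {\em Fractionally log-concave and sector-stable polynomials: counting planar matchings and more}, Proc. 53rd ACM STOC (2021).
\bibitem{FKVZ} F. Fuhlbr\"uck, J. K\"obler, O. Verbitsky and M. Zhukovskii, {\em Gathering information about a graph by counting walks from a single vertex}, arXiv:2409.03690.
\bibitem{Sly} A. Sly, {\em Computational transition at the uniqueness threshold}, Proc. 51st IEEE FOCS (2010).
\bibitem{AK} P. Alimonti and V. Kann, Theor. Comput. Sci. {\bf 237}, 123 (2000).
\bibitem{Rowlinson} P. Rowlinson, Appl. Anal. Discrete Math. {\bf 1}, 445 (2007).
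\bibitem{ET} P. Erd\H{o}s and P. Tur\'an, J. London Math. Soc. {\bf 11}, 261 (1936).
\bibitem{KSS} M. Kova\v{c}evi\'c, I. Stanojevi\'c and V. \v{S}enk, Inf. Comput. {\bf 242}, 369 (2015).
\end{thebibliography}

\end{document}
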